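\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\MI}{{\mathbb I}}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}

\title{Memoryless Stabilization Without Switching for Asymptotically Controllable Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological obstructions force many stabilizing feedback laws to be discontinuous in the state. This paper shows that they do not force the control input to jump in time. Every smooth control-affine system that is asymptotically controllable with small controls, with inputs unconstrained or in a ball, is globally stabilized by a memoryless, time-invariant feedback whose input is continuous at all positive times along every closed-loop solution. The input is infinitely differentiable until the equilibrium is reached, if it ever is, and it is real analytic on that interval when the system is analytic. No rank condition or local stabilizer is assumed. The proof shows more generally that any continuous control-Lyapunov inequality, with a cost convex in the input, is realized by such a feedback with an arbitrarily small loss. For systems that are not control-affine, memoryless feedback can fail, and one scalar controller state suffices. The results are applied to global exponential attitude tracking and to a rigid body with two bounded torques. They concern the nominal dynamics, without disturbances or measurement noise.
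\end{abstract}

\section{Introduction}

A controllable system need not admit a continuous stabilizing feedback. The obstruction may be global, as for the attitude of a rigid body on $\SO$~\cite{BhaBer}. It may also be local, as for nonholonomic systems~\cite{Bro} and for a spacecraft with two torques~\cite{ByrIsi}. In either case, a stabilizing law $u=k(x)$ has to be discontinuous somewhere.

Once discontinuities are allowed, asymptotic controllability is enough for stabilization. This has been established with sample-and-hold feedback~\cite{CLSS}, with patchy feedback~\cite{AncBre99}, and, for control-affine systems, with feedback derived from semiconcave Lyapunov functions~\cite{Rif02}; see~\cite{Sus} for an earlier result on analytic systems. These constructions let solutions run into the discontinuities, where the input jumps. Synergistic hybrid attitude controllers also rely on switching during the maneuver~\cite{MayTee}. Continuous time-varying feedback avoids switching for controllable driftless systems on $\R^n$~\cite{Cor92}, but it does not remove the obstruction on $\SO$.

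A feedback that is discontinuous in the state, however, does not have to produce an input that is discontinuous in time. Lee, Chang and Eun~\cite{LCE} made this point for the fully actuated rigid body. Their controller inspects the initial state, shifts the reference if necessary, and lets the shift decay. The torque is continuous in time, and every initial attitude is covered, for initial angular velocities below a bound that depends on the gains. This raises a general question. For which systems can all discontinuity be confined to the dependence on the initial condition, and what does it cost in memory and performance?

The closest earlier answers come from Rifford's smooth repulsive stabilizing feedbacks, which are smooth outside a closed set that solutions avoid at all positive times. They have been constructed for driftless systems under bracket conditions: on surfaces under additional assumptions~\cite{Rif06a}, and locally in dimension three~\cite{Rif06b}. Rifford and Tr\'elat~\cite{RifTre} obtained them for bracket-generating driftless systems without singular minimizers, and for Martinet distributions. This route cannot reach all asymptotically controllable systems, since some of them have no such feedback (Section~\ref{sec:norep}).

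This paper answers the question without any bracket condition. For control-affine systems, asymptotic controllability with small controls is equivalent to the existence of a memoryless stabilizing feedback whose input never jumps after the initial instant and vanishes continuously at the equilibrium (Theorem~\ref{thm:stab}). The input is smooth until the equilibrium is reached. For analytic systems it is analytic on that interval, so the whole maneuver is determined by its first instants. With bounded inputs and a running cost convex in the input, smoothness before arrival costs an arbitrarily small fraction of the optimal cost, provided that the latter is continuous and proper and tends to zero at the equilibrium (Corollary~\ref{cor:opt}). For general nonlinear systems, one scalar controller state is sufficient and, in general, necessary (Theorem~\ref{thm:nonaffine}).

The idea is to use a nonsmooth Lyapunov function as the running cost of an optimal control problem with a very fast, state-dependent discount. The value function of this problem is again a Lyapunov function. Its optimal controls are memoryless by the dynamic programming principle. They are smooth because the endpoint is free and the discount dominates the growth of perturbations, so the maximum principle always holds in normal form.

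Several ingredients are known. Lyapunov functions are obtained as value functions in~\cite{Son83}, regularized by inf-convolution in~\cite{CLRS,Rif00}, and characterized through state-dependent discounting in~\cite{CGW}. Normality under a dominating discount is studied in~\cite{AseKry}, and closed-loop solutions are identified with optimal trajectories in~\cite{RifTre}. The new step is to choose the metric, the discount and the cost so that a prescribed Lyapunov inequality and normality hold together, on an arbitrary manifold.

Two limitations should be kept in mind. First, the results are nominal. Memoryless feedback cannot overcome these obstructions robustly with respect to measurement noise~\cite{Son99}, and no such robustness is claimed. Second, the memoryless feedback may reach the equilibrium in finite time, and only continuity of the input is proved at that instant. Adding one decaying state removes the second limitation (Corollary~\ref{cor:alltime}).

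The problem is stated in Section~\ref{sec:PF}. The feedback is constructed in Section~\ref{sec:main} and used for stabilization in Section~\ref{sec:stab}. Examples are given in Section~\ref{sec:ex}.

\section{Problem Formulation}\label{sec:PF}

\subsection{Mathematical Preliminaries}

Smooth means $C^\infty$, and analytic means real analytic. The closed unit ball of $\R^m$ is denoted by $B$. We use three standard facts about a Riemannian manifold $N$ and a continuous function $e:N\to(0,\infty)$.
\begin{itemize}
\item[(F1)] There is a smooth $h>0$ with $h+|dh|<e$. It suffices to take $h=\sum c_j\chi_j$, with a locally finite partition of unity by compactly supported functions $\chi_j$ and small $c_j>0$.
\item[(F2)] If $V$ is $1$-Lipschitz, there is a smooth $g$ with $|g-V|<e$ and $|dg|<2$~\cite{GreWu}.
\item[(F3)] On an analytic manifold, analytic functions are dense among smooth functions in the strong Whitney $C^2$ topology~\cite[Ch.~2]{Hir}. Hence strict pointwise inequalities on a function and its first two derivatives survive a suitable analytic approximation.
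\end{itemize}

\subsection{Dynamics and Control Objective}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in M,\quad u\in U.
\end{equation}
Here $M$ is a connected manifold, $U\subset\R^m$ is a connected open set containing $0$, $f$ is smooth, and $f(\bar x,0)=0$. Controls are measurable, and on each compact time interval they take values in a compact subset of $U$. The system is \emph{control-affine} if
\begin{equation}\label{eq:affine}
f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x)
\end{equation}
and $U=\{|u|<\bar u\}$ with $0<\bar u\le\infty$. It is \emph{analytic} if the manifold and $f$ are analytic. Let $M^\circ=M\setminus\{\bar x\}$, and let $\rho$ be the distance from $\bar x$ in a complete Riemannian metric.

\begin{assumption}\label{as:AC}
The system is asymptotically controllable with small controls:
\begin{itemize}
\item[(a)] Every point can be steered into $\{\rho<\delta\}$, for every $\delta>0$.
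\item[(b)] For every $\eta>0$ there is $\delta_0>0$ such that, from $\{\rho<\delta_0\}$, the steering in (a) can be done within $\{\rho<\eta\}$.
\item[(c)] In (b), the control can also be chosen with $|u|<\eta$.
\end{itemize}
\end{assumption}

A \emph{feedback} is a Borel map $k$ from states to inputs. A \emph{solution} is a locally absolutely continuous curve on an interval $[0,T)$ with $\dot x=f(x,k(x))$ almost everywhere. Solutions need not be unique, so our requirements refer to all of them. The point $\bar x$ is \emph{globally asymptotically stable} if solutions exist from every point, all maximal solutions are defined on $[0,\infty)$, they converge to $\bar x$ uniformly on compact sets of initial states, and $\bar x$ is Lyapunov stable.

We say that $k$ is \emph{smooth in time} if the following two conditions hold.
\begin{itemize}
\item Along every solution, $t\mapsto k(x(t))$ agrees on $(0,T)$ with a function that is smooth on $[0,T)$.
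\item From every point there is a solution for which the two also agree at $t=0$.
\end{itemize}
The instant $t=0$ is treated separately because several solutions may leave a point at which $k$ is discontinuous. \emph{Analytic in time} is defined in the same way. The objective is to stabilize $\bar x$ by a feedback that is smooth in time on $M^\circ$ and continuous at $\bar x$.

\section{Feedback Without Switching}\label{sec:main}

In this section the state space is an arbitrary manifold $N$, the dynamics have the form (\ref{eq:affine}) with smooth $f_i$, and controls take values in $B$. Components of $N$ can be treated separately, so we assume that $N$ is connected.

Let $V:N\to\R$ and $\ell:N\times B\to\R$ be continuous, with $\ell$ convex in $u$. We call $(V,\ell)$ a \emph{Lyapunov pair} if, for every $x\in N$ and $\eta>0$, there are a time $t\in(0,\eta)$ and a trajectory from $x$ such that
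\begin{equation}\label{eq:pair}
V(x(t))+\int_0^t\ell(x(r),u(r))\,dr\le V(x)+\eta t.
\end{equation}
No sign conditions are imposed. We fix a Lyapunov pair and a continuous tolerance $\ep:N\to(0,\infty)$.

\subsection{Lipschitz Regularization}

The first step is a version of the regularization in~\cite{CLRS,Rif00}.

\begin{lemma}\label{lem:lip}
There is a locally Lipschitz function $V_1$ such that $V-\ep/2<V_1\le V$ and $(V_1,\ell-\ep/4)$ is a Lyapunov pair.
\end{lemma}

\begin{proof}
Choose a locally finite family of coordinate balls $O_j$ and compact sets $K_j\subset O_j$ that cover $N$. Let each $\overline O_j$ lie in the interior of a larger compact ball $O_j'$ of the same chart. Take a smooth $\beta_j:N\to[0,1]$ that vanishes on $K_j$ and equals $1$ near $N\setminus O_j$. Take $\delta_j>0$ such that $\delta_j<\ep/2$ and $\delta_j|d\beta_j\cdot f|<\ep/8$ on $\overline O_j\times B$.

For $\Lambda>0$ and $x\in\overline O_j$, set
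\[
V^\Lambda_j(x)=\min_{y\in O_j'}\{V(y)+\Lambda|x-y|\}\le V(x).
\]
A minimizer $y$ satisfies $\Lambda|x-y|\le V(x)-V(y)$. As $\Lambda\to\infty$, this gives $|x-y|\to0$, and then $\Lambda|x-y|\to0$, uniformly in $x$. We can therefore fix $\Lambda=\Lambda_j$ so that $V_j^\Lambda>V-\delta_j$, all minimizers are interior to $O_j'$, and
\begin{equation}\label{eq:infconv}
|\ell(x,u)-\ell(y,u)|+\Lambda|f(x,u)-f(y,u)|<\ep(x)/8
\end{equation}
for all minimizers $y$ and all $u\in B$. Define
\[
V_1(x)=\min_{j:\,x\in O_j}\{V_j^{\Lambda_j}(x)+\delta_j\beta_j(x)\}.
\]
Since the sets $K_j$ cover $N$, we have $V-\ep/2<V_1\le V$. Near $\partial O_j$ the $j$th term exceeds $V$, so it is not active there. Hence $V_1$ is locally Lipschitz.

Given $x$, let $j$ be an active index and $y$ a corresponding minimizer. Take a control that satisfies (\ref{eq:pair}) at $y$, and apply it from both $x$ and $y$. Then
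\begin{align*}
V_1(x(t))&\le V(y(t))+\Lambda|x(t)-y(t)|+\delta_j\beta_j(x(t))\\
&\le V_1(x)-\int_0^t(\ell-\ep/4)(x(r),u(r))\,dr+\eta t+o(t),
\end{align*}
by (\ref{eq:infconv}) and the choice of $\delta_j$. The remainder is uniform in the control and $\eta$ is arbitrary, so the claim follows.
\end{proof}

\subsection{A Discounted Optimal Control Problem}

We now make five choices, in the following order.

\emph{1) Metric.} Choose a complete Riemannian metric in which $V_1$ is $1$-Lipschitz. Any complete metric has this property after multiplication by a large enough smooth function. Norms and the covariant derivative $\nabla$ refer to this metric.

\emph{2) Speed limit.} By (F1), choose a smooth $\mu$ with
\[
0<\mu<\min\{1,\ep/8\},\qquad |d\mu|<1/2.
\]

\emph{3) Lagrangian.} Choose a smooth $L_0$ on $N\times\R^m$ such that $D_u^2L_0$ is positive-definite and $\ell-5\ep/8<L_0<\ell-\ep/2$ on $N\times B$. To obtain it, approximate the convex functions $\ell(x_j,\cdot)-9\ep(x_j)/16$ uniformly on $B$ by smooth functions with positive-definite Hessian, and combine these by a fine partition of unity in $x$. With a smooth function $b$ satisfying $0<b<\ep/8$, let
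\[
L(x,u)=L_0(x,u)-b(x)\sqrt{1-|u|^2}.
\]

\emph{4) Time scale.} By (F1), choose a smooth $h>0$ such that $F=hf$ satisfies, for all $u\in B$,
\begin{gather*}
|F|<\mu,\qquad \|\nabla F\|<1/2,\\
|d_x(hL)|<1,\qquad h|L|<\mu/2,\qquad h\ep<2\mu.
\end{gather*}

\emph{5) State cost.} By (F2), choose a smooth $g$ with
\[
|dg|<2,\qquad |g-V_1|<h\ep/4.
\]

If the system is analytic, we take $L_0$, $b$, $h$ and $g$ analytic, using (F3) at each step. Note that $g$ is chosen after $h$, while the bound on $dg$ does not depend on $h$. The running cost $C=g+hL$ satisfies
\begin{gather}
|d_xC|<3,\qquad |C-V_1|<\mu,\label{eq:C1}\\
V_1+h(\ell-\ep)<C<V_1+h(\ell-\ep/4).\label{eq:C2}
\end{gather}

Introduce a new time $s$ by $dt=h(x)\,ds$, and denote $d/ds$ by a prime. The dynamics become $x'=F(x,u)$. Their speed is less than $1$ in a complete metric, so all trajectories exist for $s\ge0$. Define
\[
J(x,u)=\int_0^\infty e^{-s}C(x(s),u(s))\,ds,\quad W(x)=\inf_uJ(x,u).
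\]
The integral converges because $|C(x(s),u(s))|\le|V_1(x)|+s+1$. In the original time, the discount rate is $1/h(x)$.

\begin{lemma}\label{lem:value}
1. For each control $u$, the function $J(\cdot,u)$ is $C^1$ with $|dJ|\le6$. The function $W$ is $6$-Lipschitz, and the infimum is attained.

2. The value function satisfies $V-\ep<W\le V_1\le V$.
\end{lemma}

\begin{proof}
Since $\|\nabla F\|<1/2$, the differential of the flow at time $s$ has norm at most $e^{s/2}$. The derivative of the integrand of $J$ is therefore bounded by $3e^{-s/2}$. This gives the claims on $dJ$ and the Lipschitz bound.

A minimizing sequence of controls has a weak-$*$ convergent subsequence. Its trajectories converge locally uniformly because $F$ is affine in $u$. The cost is convex in $u$ and its tails are uniformly small, so the limit is optimal.

The dynamic programming principle now reads
\begin{equation}\label{eq:dpp}
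W(x)\le\int_0^\sigma e^{-s}C(x(s),u(s))\,ds+e^{-\sigma}W(x(\sigma)).
\end{equation}
Equality holds exactly when $u|_{[0,\sigma]}$ is the beginning of an optimal control. In that case, appending any optimal control from $x(\sigma)$ gives an optimal control from $x$. Tails of optimal controls are optimal.

Next, $|\mu'|\le\mu/2$ along any trajectory. Hence $\mu(x(s))\le\mu(x)e^{s/2}$, and $x(s)$ is within distance $2\mu(x)(e^{s/2}-1)$ of $x$. By (\ref{eq:C1}),
\[
|J(x,u)-V_1(x)|\le\mu(x)\int_0^\infty e^{-s}(3e^{s/2}-2)\,ds=4\mu(x).
\]
Thus $D=W-V_1$ is bounded, and $W>V_1-\ep/2>V-\ep$.

It remains to show that $D\le0$. Let $\psi$ be the distance from a fixed point, and let $\delta>0$. By completeness, $D-\delta\psi$ attains its maximum at some point $x$. Take trajectories from $x$ satisfying (\ref{eq:pair}) for the pair $(V_1,\ell-\ep/4)$, with $\eta\to0$. Their durations $\sigma$ in the time $s$ tend to zero, and $\eta t=o(\sigma)$. The upper bound in (\ref{eq:C2}) and $dt=h\,ds$ give
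\[
\int_0^\sigma C\,ds\le\sigma V_1(x)+V_1(x)-V_1(x(\sigma))+o(\sigma).
\]
Substituting this into (\ref{eq:dpp}) yields
\[
\sigma D(x)\le D(x(\sigma))-D(x)+o(\sigma)\le\delta\sigma+o(\sigma),
\]
where the last step uses the maximality of $x$ and $|F|<1$. Therefore $D(x)\le\delta$, and so $D(y)\le\delta+\delta\psi(y)$ for every $y$. Let $\delta\to0$.
\end{proof}

For $q\in T_x^*N$, the function $u\mapsto q\cdot f(x,u)+L(x,u)$ is strictly convex on $B$, and its outward radial slope is $+\infty$ on $\partial B$. It has a unique minimizer $\kappa(x,q)$, which lies in the interior of $B$. Since $D_u^2L$ is positive-definite there, $\kappa$ is smooth by the implicit function theorem. It is analytic in the analytic case.

\begin{lemma}\label{lem:opt}
1. Every optimal control agrees almost everywhere with a smooth function on $[0,\infty)$, which is analytic if the system is analytic. We identify the control with this function.

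2. Let $K(x)$ be the set of initial values $u(0)$ of optimal controls from $x$. The map $K$ has nonempty compact values and a closed graph.

3. If $u$ is optimal with trajectory $x(\cdot)$, then $K(x(s))=\{u(s)\}$ for every $s>0$. The set $K(x)$ is also a singleton wherever $W$ is differentiable.
\end{lemma}

\begin{proof}
Let $u$ be optimal, and let $q(s)$ be the differential of $J(\cdot,u(s+\cdot))$ at $x(s)$, so that $|q|\le6$. For each $S>0$, the restriction of $u$ to $[0,S]$ solves a problem with a free endpoint and the $C^1$ terminal cost $e^{-S}J(\cdot,u(S+\cdot))$. The maximum principle for such a problem holds in normal form, and its costate is $e^{-s}q(s)$. Thus, in coordinates and almost everywhere,
\begin{equation}\label{eq:ext}
\begin{aligned}
x'&=F(x,u),\qquad u=\kappa(x,q),\\
q'&=q-q\,D_xF(x,u)-d_xC(x,u).
\end{aligned}
\end{equation}
This is a smooth differential equation on $T^*N$, and it is analytic in the analytic case. Part 1 follows.

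Let $x_i\to x$, and take optimal controls $u_i$ from $x_i$ with costates $q_i$. On bounded intervals, the curves $(x_i(s),q_i(s))$ stay in a compact set. A subsequence therefore converges locally uniformly to a solution of (\ref{eq:ext}). By dominated convergence and the continuity of $W$, the limiting control is optimal from $x$. Its initial value is the limit of $u_i(0)$ along the subsequence. This proves part 2.

Let $s>0$, and let $\tilde u$ be optimal from $x(s)$. The concatenation of $u|_{[0,s]}$ with $\tilde u$ is optimal, so it agrees almost everywhere with a continuous function. Hence $\tilde u(0)=u(s)$. Finally, $J(\cdot,u)$ touches $W$ from above at $x$ for each optimal $u$. If $W$ is differentiable at $x$, this forces $u(0)=\kappa(x,dW(x))$.
\end{proof}

\subsection{The Feedback}

Define $k(x)$ to be the lexicographically smallest element of $K(x)$. This map is Borel by Lemma~\ref{lem:opt}, and $|k|<1$. The following theorem is the central result of the paper.

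\begin{theorem}\label{thm:main}
Let $(V,\ell)$ be a Lyapunov pair for a smooth system of the form (\ref{eq:affine}) on $N$ with controls in $B$, and let $\ep>0$ be continuous. There are a locally Lipschitz function $W$ with $V-\ep<W\le V$ and a feedback $k$ with $|k|<1$ such that:
\begin{itemize}
\item[(i)] Solutions exist from every point. A maximal solution is defined on $[0,\infty)$ or leaves every compact set.
\item[(ii)] Along every solution, almost everywhere,
\begin{equation}\label{eq:decrease}
\frac{d}{dt}W(x(t))\le-\ell\big(x(t),k(x(t))\big)+\ep(x(t)).
\end{equation}
\item[(iii)] The feedback is smooth in time.
\item[(iv)] The map $k$ is continuous almost everywhere, and at every point that a solution visits at a positive time.
\item[(v)] If the system is analytic, $k$ can be taken analytic in time. There is then only one maximal solution from any point visited at a positive time.
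\end{itemize}
\end{theorem}

\begin{proof}
We work in the time $s$. By part 3 of Lemma~\ref{lem:opt}, every optimal trajectory is a solution. From each $x$ there is one whose control starts at $k(x)$.

Conversely, let $x(\cdot)$ be any solution. For almost every $s$, the function $W\circ x$ is differentiable and $x'(s)=F(x(s),k(x(s)))$. Fix such an $s$, and let $y(\cdot)$ be an optimal trajectory from $x(s)$ whose control starts at $k(x(s))$. It is smooth, and $y'(0)=x'(s)$. Since $W$ is Lipschitz, its right derivatives along $x(s+\cdot)$ and $y(\cdot)$ agree. Differentiating the equality in (\ref{eq:dpp}) along $y$ gives
\begin{equation}\label{eq:calib}
(W\circ x)'(s)=W(x(s))-C\big(x(s),k(x(s))\big).
\end{equation}
Integrating (\ref{eq:calib}) shows that $u=k\circ x$ gives equality in (\ref{eq:dpp}) on every compact subinterval. Thus every initial piece of the solution is the beginning of an optimal trajectory.

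By Lemma~\ref{lem:opt}, $k\circ x$ agrees at every $s>0$ with a function that is smooth up to $s=0$. The change of time $dt=h(x(s))\,ds$ is then smooth as well. This proves (iii).

From (\ref{eq:calib}), $W\le V_1$ and the lower bound in (\ref{eq:C2}), we have
\[
(W\circ x)'\le V_1-C<-h(\ell-\ep).
\]
Dividing by $h$ gives (ii).

A selection of a map with closed graph and values in $B$ is continuous wherever that map is single-valued. Hence (iv) follows from Lemma~\ref{lem:opt} and Rademacher's theorem.

A solution on a bounded $s$-interval has a limit, and it can be continued by an optimal trajectory. So maximal solutions exist for all $s\ge0$. Suppose that such a solution has a finite duration $T$ in the time $t$, and that it returns to a compact set at times arbitrarily close to $T$. Since $f$ is locally bounded, it stays in a compact neighborhood of that set near $T$. There $h$ is bounded below, so $s$ remains bounded, which is a contradiction. This proves (i).

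In the analytic case, optimal controls and the change of time are analytic. Two optimal continuations of the same nontrivial initial piece give analytic controls that agree on an interval. They therefore coincide, which proves (v).
\end{proof}

Equation (\ref{eq:ext}) shows where the discontinuity has gone. Every closed-loop solution is the projection of a solution of one smooth differential equation. Only the choice of the initial covector $q(0)$ is discontinuous.

\section{Global Stabilization}\label{sec:stab}

\subsection{Control-Affine Systems}

The next two lemmas use only that the system is smooth on $M^\circ$ and that $\rho:M^\circ\to(0,\infty)$ is continuous and proper. They will also be applied with $M^\circ\times S^1$ in place of $M^\circ$. The first does not require the affine form. For $j\in\mathbb Z$, let
\[
\Sigma_j=\{2^j\le\rho\le2^{j+1}\}.
\]

\begin{lemma}\label{lem:shell}
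Suppose that parts (a) and (b) of Assumption~\ref{as:AC} hold. For each $j$ there are $T_j>0$, a finite set $U_j\subset U$, and a compact set $\Gamma_j=\{2^{j-1}\le\rho\le e_j\}$ with the following properties.
\begin{itemize}
\item Each point of $\Sigma_j$ is steered into $\{\rho<2^j\}$ in time at most $T_j$, within the interior of $\Gamma_j$, by a piecewise constant control with values in $U_j$.
\item As $j\to-\infty$, $e_j\to0$. In particular, the family $\{\Gamma_j\}$ is locally finite.
\item If (c) also holds, $\max_{w\in U_j}|w|\to0$ as $j\to-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Steer a point of $\Sigma_j$ until $\rho$ first equals $\frac34\,2^j$. Approximate the control in $L^1$ by a piecewise constant one. The latter also works on a neighborhood of the point, and finitely many such neighborhoods cover $\Sigma_j$. For very negative $j$, start from the trajectories provided by (b), or by (c).
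\end{proof}

\begin{lemma}\label{lem:stab}
Let the system be control-affine and satisfy (a) and (b). There is a feedback $k:M^\circ\to U$ that is smooth in time and has these properties.
\begin{itemize}
\item Along every maximal solution $\rho\to0$, in finite or infinite time, uniformly for bounded $\rho(x(0))$.
\item $\sup_t\rho(x(t))\to0$ as $\rho(x(0))\to0$.
\item If (c) holds, $k\to0$ as $\rho\to0$.
\end{itemize}
For an analytic system, Theorem~\ref{thm:main}(v) holds as well.
\end{lemma}

\begin{proof}
By local finiteness, there is a smooth function $r:M^\circ\to(0,\bar u)$ with $r>\max_{w\in U_j}|w|$ on $\Gamma_j$ for each $j$. Under (c), we choose it so that $r\to0$ as $\rho\to0$. In the analytic case we take it analytic, by (F3). Replace $f_i$ by $rf_i$ for $i\ge1$, and restrict controls to $B$. The maneuvers of Lemma~\ref{lem:shell} are trajectories of this system.

We construct a Lyapunov pair as in~\cite{Son83}. Choose a continuous $\ell(x)>0$ such that $\ell\le2^j/T_j$ on $\Gamma_j$ for $j\le0$, and such that any crossing of $\Sigma_j$ costs $\int\ell\,dt\ge1$ for large $j$. Let $V(x)$ be the infimum of $\int\ell\,dt$ over trajectories from $x$ along which $\rho\to0$.

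Concatenating maneuvers shows that $V$ is locally bounded and that $V\le2^{j+1}$ on $\Sigma_j$ for $j\le0$. Crossing a shell takes a definite time. Hence $V$ has a positive lower bound on compact sets, and $V\to\infty$ as $\rho\to\infty$.

To see that $V$ is continuous, fix a compact set and $\eta>0$. Choose $\delta$ with $V<\eta$ on $\{\rho\le2\delta\}$. Trajectories from the compact set that are optimal within $\eta$ stay in a fixed set $\{\rho\le R\}$, and they reach $\{\rho\le\delta\}$ in a uniformly bounded time. Apply the same control from a nearby point $x'$. If $x'$ is close enough to $x$, uniformly in $x$ and the control, it reaches $\{\rho\le2\delta\}$ with an additional cost less than $\eta$. Thus $V(x')\le V(x)+3\eta$, and by symmetry $V$ is continuous.

For small $t$, a trajectory that is optimal within $\eta t$ satisfies (\ref{eq:pair}). So $(V,\ell)$ is a Lyapunov pair. Apply Theorem~\ref{thm:main} with $\ep=\frac12\min\{V,\ell\}$. Then
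\begin{equation}\label{eq:W}
V/2<W\le V,\qquad \dot W\le-\ell/2.
\end{equation}
For $0<c'<c$, the set $\{c'\le W\le c\}$ is compact. Solutions therefore cross it in uniformly bounded time and never return. Since $W\to0$ exactly when $\rho\to0$, the convergence and stability claims follow. The feedback for the original system is $r$ times the one just obtained.
\end{proof}

\begin{theorem}\label{thm:stab}
Let (\ref{eq:sys}) be control-affine. The following are equivalent.
\begin{itemize}
\item[(i)] Assumption~\ref{as:AC} holds.
\item[(ii)] There is a feedback $k:M\to U$ that makes $\bar x$ globally asymptotically stable, is smooth in time on $M^\circ$, and is continuous at $\bar x$ with $k(\bar x)=0$.
\end{itemize}
Along every solution of such a feedback, the input is continuous on $(0,\infty)$, and it is smooth until $\bar x$ is reached. If the system is analytic, $k$ can be taken analytic in time on $M^\circ$, and solutions do not branch after the initial instant.
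\end{theorem}

\begin{proof}
If (ii) holds, the closed-loop solutions provide the trajectories required by Assumption~\ref{as:AC}. Conversely, take the feedback of Lemma~\ref{lem:stab} and set $k(\bar x)=0$. A solution that reaches $\bar x$ can be continued as a constant. It cannot leave $\bar x$: on an excursion, $W$ would be positive and nonincreasing by (\ref{eq:W}), yet would tend to zero at the beginning of the excursion. The remaining claims follow from Lemma~\ref{lem:stab}.
\end{proof}

The controller of~\cite{LCE} contains an exponentially decaying variable whose initial value depends on the initial state. One such variable gives smoothness at all times for every system covered by Theorem~\ref{thm:stab}.

\begin{corollary}\label{cor:alltime}
Let (\ref{eq:sys}) be control-affine and satisfy Assumption~\ref{as:AC}. There is a feedback $k(x,z)$ such that the controller
\[
u=k(x,z),\qquad \dot z=-z,\qquad z(0)=\rho(x(0))
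\]
makes $\bar x$ globally asymptotically stable. Along every solution, the input agrees for $t>0$ with a function that is smooth on all of $[0,\infty)$. This function is analytic if the system is analytic.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:stab}, the system augmented by $\dot z=-z$ satisfies Assumption~\ref{as:AC} at $(\bar x,0)$. Apply the theorem to it. If $x(0)\ne\bar x$, then $z(t)>0$ for all $t$, so the equilibrium is never reached. Otherwise the input is zero.
\end{proof}

Next, we show that giving up switching costs almost nothing. For nearly time-optimal feedback that does switch, see~\cite{AncBre07}.

\begin{corollary}\label{cor:opt}
Consider (\ref{eq:affine}) with $|u|\le\bar u<\infty$. Let $\ell(x,u)$ be continuous, positive, and convex in $u$, for $x\in M^\circ$. Let $V(x)$ be the infimum of $\int\ell\,dt$ over trajectories in $M^\circ$ from $x$ along which $\rho\to0$. Suppose that $V$ is finite and continuous, that $V\to0$ as $\rho\to0$, and that $V\to\infty$ as $\rho\to\infty$.

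Then, for every $\eta\in(0,1)$, there is a feedback on $M^\circ$ that is smooth in time, such that every maximal solution tends to $\bar x$ with cost at most $V(x(0))/(1-\eta)$.
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:stab}, $V$ is positive and $(V,\ell)$ is a Lyapunov pair. Apply Theorem~\ref{thm:main} with $\ep=\eta\min\{V,\min_u\ell\}$. Then $(1-\eta)V<W\le V$ and $\dot W\le-(1-\eta)\ell$. Convergence follows as before, and integration gives the bound on the cost.
\end{proof}

The case $\ell\equiv1$ is the minimum time problem. The corollary makes no claim about the input at the instant of arrival.

\subsection{General Nonlinear Systems}

Without the affine form, the input may have to pass through values that move the state the wrong way. A memoryless law cannot always do this, but a single angle variable is enough to keep track of the transition.

\begin{theorem}\label{thm:nonaffine}
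1. Let (\ref{eq:sys}) satisfy Assumption~\ref{as:AC}. There is a controller
\[
u=\gamma(x,\theta),\qquad \dot\theta=k(x,\theta),\qquad\theta\in S^1,
\]
with $\gamma:M^\circ\times S^1\to U$ smooth, that has the following properties. Solutions exist from every point of $M^\circ\times S^1$. Along every maximal solution the input is smooth, and $(x,u)\to(\bar x,0)$ in finite or infinite time. The convergence is uniform for bounded $\rho(x(0))$, and $\sup_t\rho(x(t))\to0$ as $\rho(x(0))\to0$, uniformly in $\theta(0)$.

2. There is a polynomial system with $M=U=\R$ that satisfies Assumption~\ref{as:AC}, but has no globally stabilizing memoryless feedback whose inputs are continuous for $t>0$.
\end{theorem}

If $\bar x$ is reached in finite time in part 1, the input is continued by zero, and it remains continuous.

\begin{proof}
Take $U_j$ and $\Gamma_j$ from Lemma~\ref{lem:shell}. Since $U$ is open and connected, there are smooth paths $c_j:[0,1]\to U$ with $c_j(0)=0$ that pass through every point of $U_j$. They can be chosen so that $\max|c_j|\to0$ as $j\to-\infty$.

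Choose smooth surjections $\beta_j:S^1\to[0,1]$ with pairwise disjoint supports. Choose smooth $\chi_j:M^\circ\to[0,1]$ equal to $1$ on $\Gamma_j$ and supported in $\{2^{j-2}<\rho<2e_j\}$. Set
\[
\gamma(x,\theta)=\sum_j c_j\big(\chi_j(x)\beta_j(\theta)\big).
\]
The sum is locally finite, and at most one term is nonzero at each point. Hence $\gamma$ is smooth, takes values in $U$, and tends to zero uniformly as $x\to\bar x$. For each $w\in U_j$ there is an angle $\theta_w$ with $\gamma(\cdot,\theta_w)=w$ on $\Gamma_j$.

The system
\[
\dot x=f(x,\gamma(x,\theta)),\qquad\dot\theta=v,\qquad v\in\R,
\]
is control-affine on $M^\circ\times S^1$. Move $\theta$ quickly between the angles $\theta_w$, and hold it fixed otherwise. As the transition times tend to zero, this reproduces each maneuver of Lemma~\ref{lem:shell} with an arbitrarily small error, from any initial angle. The system therefore satisfies (a) and (b) with $\rho(x,\theta)=\rho(x)$. Lemma~\ref{lem:stab} provides $v=k(x,\theta)$. Its solutions are smooth curves, so $u=\gamma(x,\theta)$ is smooth along them. This proves part 1.

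For part 2, let $\dot x=xPQ$ with
\[
P=x^2+u^2-4,\qquad Q=1+(u-3)^2-x^2.
\]
The choice $u=3$ for $|x|>3/2$, and $u=0$ otherwise, verifies Assumption~\ref{as:AC} at $\bar x=0$. Since $P+Q\ge3/2$, the closed sets $\{P\le0\}$ and $\{Q\le0\}$ are disjoint.

Suppose that a stabilizing feedback has continuous inputs for $t>0$, and follow a solution from $x(0)=3$. It is $C^1$ for $t>0$, and $\dot x$ is a function of $x$. If $\dot x>0$ at some positive level, the solution could never descend through that level again. Hence $\dot x\le0$ while $x>0$, and so the continuous curve $(x(t),u(t))$ stays in one of the two sets. But $P>0$ when $x>2$, and $Q>0$ when $0<x<1$. This is a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Global Attitude Tracking}

Consider a rigid body with inertia matrix $\MI$,
\begin{equation}\label{eq:body}
\dot R=R\hat\Omega,\qquad\MI\dot\Omega=(\MI\Omega)\times\Omega+\tau,
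\end{equation}
where $R\in\SO$ and $\hat\Omega y=\Omega\times y$. Let $(R_d,\Omega_d)$ be a smooth reference with $\dot R_d=R_d\hat\Omega_d$ and bounded $\Omega_d$. Write
\[
E(t)=\|R(t)-R_d(t)\|+|\Omega(t)-\Omega_d(t)|.
\]

\begin{corollary}
Let the torque be unconstrained. For every $\sigma>0$ there is a feedback $\tau(R,\Omega,R_d,\Omega_d,\dot\Omega_d)$ with the following properties. Every solution, from every initial state, satisfies
\[
E(t)\le c\,e^{-\sigma t/2}E(0),
\]
where $c$ depends only on $\sigma$ and $\sup|\Omega_d|$. Along every solution, the torque agrees for $t>0$ with a smooth function on $[0,\infty)$.
\end{corollary}

\begin{proof}
Let $Q=R_d^TR$ and $e=\Omega-Q^T\Omega_d$. The torque
\[
\tau=\Omega\times\MI\Omega+\MI\big(v-e\times Q^T\Omega_d+Q^T\dot\Omega_d\big)
\]
gives the analytic system $\dot Q=Q\hat e$, $\dot e=v$. Define
\[
V(Q,e)=\min_{\exp\hat\xi=Q}\{2\sigma|\xi|+|e+\sigma\xi|\}.
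\]
A minimizer has $|\xi|\le3\pi/2$, since otherwise $\xi-2\pi\xi/|\xi|$ gives a smaller value. The exponential map is a local diffeomorphism for $|\xi|<2\pi$, so $V$ is continuous. If $\vartheta\in[0,\pi]$ is the rotation angle of $Q$, then
\[
\sigma\vartheta+|e|\le V\le3\sigma\vartheta+|e|.
\]
Thus $V$ and $E$ are bounded by constant multiples of each other.

Near a minimizer, $\dot\xi=G(\xi)e$, where $G$ is smooth and $\xi\cdot G(\xi)e=\xi\cdot e$. Put $w=e+\sigma\xi$ and $v=-\sigma G(\xi)e-3\sigma w$. Then $\dot w=-3\sigma w$, and the right derivative of $|\xi|$ is at most $-\sigma|\xi|+|w|$. Hence $2\sigma|\xi|+|w|$ decays at least at the rate $\sigma$. At the initial point, $|v|\le c_1V$ for a constant $c_1$.

On the complement of $(I,0)$, choose a smooth $r$ with $c_1V<r<2c_1V$, and write $v=ru$. Then $(V,\sigma V)$ is a Lyapunov pair. Theorem~\ref{thm:main} with $\ep=\frac12\min\{1,\sigma\}V$ gives $V/2<W\le V$ and $\dot W\le-\sigma W/2$. Set $v=0$ at $(I,0)$. Since $|v|\le2c_1V$, the error dynamics have linear growth, and $(I,0)$ is neither reached nor left in finite time.
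\end{proof}

Compared with~\cite{LCE}, this removes the bound on the initial angular velocity and the need to store the initial state. On the other hand, the feedback is defined by an optimization problem rather than by a formula, and disturbances are not treated.

\subsection{A Rigid Body with Two Bounded Torques}

Now let $\tau=u_1b_1+u_2b_2$ in (\ref{eq:body}), with $b_1,b_2$ linearly independent. Assume that $y\times\MI^{-1}y\notin\operatorname{span}\{b_1,b_2\}$ for some $y\in\operatorname{span}\{b_1,b_2\}$. For torques about the first two principal axes, this means $\MI_1\ne\MI_2$.

Under this condition, the system is globally controllable for any positive bound on the torques~\cite{Cro}. It is also small-time locally controllable at rest, with small controls~\cite{Ker,Cor07}. Assumption~\ref{as:AC} follows, and Theorem~\ref{thm:stab} gives the following result.

\begin{corollary}
Under the above condition, for every $\bar u>0$ there is a memoryless feedback with $|u|<\bar u$ that makes $(I,0)$ globally asymptotically stable on $\SO\times\R^3$. Along every solution, the torque is continuous for $t>0$ and analytic until $(I,0)$ is reached.
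\end{corollary}

Here a single feedback bypasses both the topology of $\SO$ and Brockett's condition, without a jump in the torque.

\subsection{A System Without Repulsive Feedback}\label{sec:norep}

On the cylinder $S^1\times\R$, consider
\[
\dot\theta=\chi(z)u,\qquad\dot z=-z,
\]
where $\chi$ is smooth, equals $1$ near $0$, and vanishes for $|z|\ge1$. Assumption~\ref{as:AC} holds at $(0,0)$, so Theorem~\ref{thm:stab} applies.

Suppose that a globally stabilizing feedback were smooth outside a closed set that nonconstant solutions avoid at positive times. Every point of the circle $\{z=2\}$ is visited at a positive time by a solution from $\{z=3\}$, whatever the control is. The circle and its forward orbit would therefore lie in the region where the feedback is smooth. By compactness and stability, the flow would carry the circle continuously into a small disc around $(0,0)$. This is impossible, as the circle is not contractible.

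Thus smoothness in time is available for systems on which the repulsive feedbacks of~\cite{Rif06a,Rif06b,RifTre} do not exist.

\section{Conclusions}

For the nominal stabilization of control-affine systems that are asymptotically controllable with small controls, switching is unnecessary. The discontinuities required by topology can be confined to the initial instant by a memoryless feedback, and any continuous Lyapunov inequality with a cost convex in the input can be retained up to an arbitrarily small error. General nonlinear systems may need one scalar controller state, and they never need more.

It remains open whether the memoryless feedback can always be chosen so that the input is also smooth at the instant of arrival. Since the value function solves a discounted dynamic programming equation, its numerical approximation is another natural direction for future work.

\end{document}
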